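\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Hidden Group Sizes in a Public Goods Game with Position Uncertainty: A Two-Thirds Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the game of Anwar, Bruno and SenGupta (2022), $N$ players are assigned at random to $b$ nonempty groups that move in sequence, and each player sees the number of contributions made by the last $m$ groups. Their cooperative equilibria also require the sizes of those groups to be known. We ask how much survives without this knowledge, when $b$ is large and the mean group size tends to $n>1$. Let $q$ be the limiting share of groups with one member. For $m=1$ there is a sharp threshold at $q=2/3$, that is, at $n\approx1.429$. With smaller groups, full contribution is a sequential equilibrium outcome at a bounded rate of return. With larger groups, nobody contributes in any symmetric sequential equilibrium, pure or mixed, unless the return is of order $N$. For every fixed $m\geq2$ a bounded return is again enough: the least return at which any Nash equilibrium yields full contribution tends to $2n/q^m$, and a sequential equilibrium attains it.

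\medskip
\noindent\textbf{Keywords}: Public Goods, Position Uncertainty, Population Uncertainty, Groups, Lower Bounds.

\noindent\textbf{JEL Codes}: C72, D82, H41
\end{abstract}

\section{Introduction}

When $N$ selfish players fund a linear public good simultaneously, they contribute only if the rate of return $r$ is at least $N$. Gallice and Monz\'on (2019) show that a return of about $2$ is enough when players move one at a time, see their immediate predecessors and do not know their own position. Anwar, Bruno and SenGupta (2022), henceforth ABS, carry this over to players who move in groups.

In this paper we ask how far the extension to groups can be taken. In the model of ABS, every assignment of players to $b$ nonempty groups is equally likely, and a player is told how many contributions the last $m$ groups made. Their equilibria punish any sample that contains a defection, so they need players to know how large the sampled groups were. This is automatic when all groups have the same size, and ABS add it as an assumption in their Theorem~3. Their crowd-funding application suggests trying to do without it, since a platform displays recent donations and not the visitors who left without giving. We therefore study their model with the sample as the only source of information.

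There is reason to expect cooperation to survive. Groups are nonempty, so a defector who happens to be alone leaves conclusive evidence, and this happens with probability bounded away from zero. We show that the outcome depends on the sample size and on the share $q$ of singleton groups. All our results concern many groups whose mean size tends to some $n>1$.

(i) For fixed $m\ge2$, the least return compatible with full contribution tends to $2n/q^m$ (Proposition~\ref{prop:m}). This is bounded in $N$, but exponentially large in $nm$ for large groups.

(ii) For $m=1$ and $q<2/3$, no symmetric sequential equilibrium produces even one contribution unless $r$ is a constant fraction of $N$ (Theorem~\ref{thm:main}). Position uncertainty then improves on simultaneous play by at most a constant factor. This is already the case when groups have $1.43$ members on average.

(iii) The constant $2/3$ is exact. For $m=1$ and $q>2/3$, the best symmetric sequential equilibrium jumps from no contribution to full contribution at $r\approx2n/q$. Even then, contributions vanish again for all returns between a large constant and a small multiple of $N$.

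The closest work is that of ABS and its later version, Anwar, Bruno, Foucart and SenGupta (2024).\footnote{The main text of the later version treats equal sizes. We have not consulted its online appendix on unequal sizes.} For equal groups and $m>1$, the latter obtain full contribution when $r\geq 2N/(N-n(m+1)+2)$, a bound that tends to $2$. Both papers verify particular strategies, whereas our lower bound for $m=1$ covers every symmetric strategy and every consistent system of beliefs. The comparison behind our threshold comes from Gallice and Monz\'on (2019): a player who sees cooperation expects half of the population to follow her, and one who sees a defection expects a third. Anwar and Georgalos (2024) test that model experimentally, and Nishihara (1997) is an early use of a hidden order of moves. Uncertainty about the number of players is studied by Myerson (1998) and, for volunteering, by Hillenbrand and Winter (2017). That noise limits individual influence in large populations is known from Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). Our obstruction is of a different kind. Here every player can have influence of order $N$ in a Nash equilibrium, and what fails is the credibility of the punishment.

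Section 2 sets out the model, Section 3 states the results and Section 4 comments on them. The longer proofs are in the Appendix.

\section{The Model for Hidden Group Sizes}

Nature draws a function $Q$ from the $N$ players onto $\{1,\dots,b\}$ uniformly at random. Group $t$ is $Q^{-1}(t)$, and its size is $Z_t\ge1$. The groups move in order. The members of a group decide simultaneously whether to contribute one unit or to defect, and $X_t$ is the number who contribute in Group $t$. Each player receives $\frac rN\sum_tX_t$, less $1$ if she contributed, where $0<r<N$.

A member of Group $t$ observes only the sample
\[
\zeta=(\zeta',\zeta'')=\Big(\min\{m,t-1\},\ \sum_{u=\max\{1,t-m\}}^{t-1}X_u\Big).
\]
In particular she observes no group size, not even that of her own group. A strategy gives a probability of contributing for each sample, and a profile is \emph{symmetric} if all players use the same strategy. We use sequential equilibrium (Kreps and Wilson, 1982). The trembles that generate beliefs may depend on the player and on the sample. We speak of \emph{equal trembles} when they depend on neither, as in ABS. \emph{Full contribution} means that all players contribute with probability one, and \emph{nobody contributes} means that all defect with probability one.

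The \emph{influence} $\Phi(\zeta)$ of a player with sample $\zeta$ is the expected increase in total contributions, her own unit included, when she contributes instead of defecting. Each player moves once, so sequential rationality says that
\begin{equation}\label{eq:IC}
\Phi(\zeta)\ge N/r\ \text{ if she may contribute at }\zeta,\qquad
\Phi(\zeta)\le N/r\ \text{ if she may defect at }\zeta .
\end{equation}

For $a>1$ let $\nu_a$ be the zero-truncated Poisson law with mean $a$:
\[
\nu_a(z)=\frac{\lambda^z}{z!\,(e^\lambda-1)}\quad(z\ge1),\qquad\text{where }\frac{\lambda}{1-e^{-\lambda}}=a .
\]
Throughout, $m$ is fixed, $b\to\infty$ and $N/b\to n>1$. The size of a group then has limiting law $\nu_n$, and the limiting share of singletons is
\[
q=\nu_n(1)=\frac{\lambda}{e^\lambda-1}=ne^{-\lambda}.
\]
It decreases from $1$ to $0$ as $n$ grows, and equals $2/3$ at $n\approx1.429$. We write $P_{M,T}$ for the law of the sizes when $M$ players are assigned uniformly onto $T$ groups. Given the members of some groups, the other players are assigned uniformly onto the other groups.

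\section{Results}

Call a sample \emph{short} if $\zeta''<\zeta'$. The short samples are exactly those that prove that somebody defected. All our positive results use the profile
\[
\sigma^*(\zeta)=\begin{cases}0,&\text{if $\zeta$ is short},\\ 1,&\text{otherwise},\end{cases}
\]
which yields full contribution.

\subsection{Hidden sizes with sample size $m>1$}

\begin{proposition}[Full contribution with $m>1$]\label{prop:m}
Fix $m\geq2$ and let $N/b\to n>1$. For large $b$ there is a number $r^*=r^*(N,b,m)$ such that the following are equivalent:
\begin{enumerate}
\item[(a)] some Nash equilibrium, symmetric or not, yields full contribution;
\item[(b)] $r\ge r^*$;
\item[(c)] $\sigma^*$, with suitable beliefs, is a sequential equilibrium.
\end{enumerate}
Moreover, $r^*\to 2n/q^m$.
\end{proposition}

\begin{proof}
Let $\Phi^*$ be the influence under $\sigma^*$. Put $r^*=N/\min\Phi^*(\zeta)$, the minimum being over the feasible samples that are not short.

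Under full contribution, every player sees each of these samples with positive probability, so she contributes there. After a single deviation, play therefore agrees with $\sigma^*$ until the first short sample. From then on $\sigma^*$ produces nothing, because a short sample followed by no contribution gives another short sample. Thus influence in any full contribution profile is at most $\Phi^*$, and (a) implies (b).

Assume (b). It remains to justify defection at short samples, and since $r<N$ it is enough that a lone contribution leaves the next sample short. This is automatic if $\zeta'<m$ or $\zeta''\le m-2$. For the sample $(m,m-1)$, let players tremble with probability $\eta$ at $(m,m)$ and $\eta^2$ elsewhere, with $\eta\to0$. To first order, $(m,m-1)$ arises only directly after a singleton trembles at $(m,m)$. The sampled contributions are then $(1,\dots,1,0)$. The oldest $1$ is about to leave the sample, so a lone contribution leaves the total at $m-1$. This proves (c), which clearly implies (a).

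To find the limit we use the facts on group sizes in Lemma~\ref{lem:sizes} of the Appendix. Take a sample $(j,k)$ that is not short, and put $M=N-k$ and $T=b-j$. The player's position $t$ is $j+1$ if $j<m$, and is uniform on $\{m+1,\dots,b\}$ if $j=m$. Given $t\le b-m$, the event $S$ that her group and the next $m-1$ groups are singletons has probability
\[
\tfrac TM\,P_{M,T}(Z_1=\dots=Z_m=1)\ \ge\ \tfrac TM\,P_{N,T}(Z_1=\dots=Z_m=1)=\tfrac TM\,(q^m+o(1)).
\]
On $S$, her defection stops all contributions from Group $t+m$ onward, and those groups have mean size $(M-m)/(T-m)\ge M/T$. Hence, uniformly over samples that are not short,
\begin{equation}\label{eq:onpath}
\Phi^*(\zeta)\ge(q^m-o(1))\,b/2 .
\end{equation}
Conversely, fix $k\geq m$ and take the sample $(m,k)$. If $Z_{t-1}\ge2$, her defection cannot shorten a sample that includes Group $t-1$, so it affects others only on $S$. Hence
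\[
\Phi^*(m,k)\le1+N\,P_{k,m}(Z_1=1)+(q^m+o(1))\,b/2 .
\]
Since $P_{k,m}(Z_1=1)\to0$ as $k\to\infty$, we get $\min\Phi^*=(q^m+o(1))b/2$.
\end{proof}

\subsection{Hidden sizes with sample size $m=1$}

The proof of \eqref{eq:onpath} also applies to $m=1$, so $\sigma^*$ is a Nash equilibrium for any fixed $r>2n/q$ and large $b$. Our main result says that once punishments must be credible, it may be that no symmetric strategy achieves anything.

\begin{theorem}[The two-thirds threshold]\label{thm:main}
Let $m=1$ and $N/b\to n>1$. There is a constant $C$, depending only on $n$, such that the following hold for every $\eps>0$ and all large $b$.
\begin{enumerate}
\item If $q<2/3$ and $r\le N/C$, nobody contributes in any symmetric sequential equilibrium.
\item Whatever the value of $q$, the same is true if $r\le 2n/q-\eps$ or if $C\le r\le N/C$.
\item If $q>2/3$ and $2n/q+\eps\le r\le3n-\eps$, then $\sigma^*$, with suitable beliefs, is a sequential equilibrium with full contribution.
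\end{enumerate}
\end{theorem}

The order $N$ in parts 1 and 2 cannot be raised, since at $r=N$ unconditional contribution is an equilibrium.

To see where $2/3$ comes from, consider $\sigma^*$. A player who sees a contribution matters to others only if she is alone, which has probability about $q/n$. She expects $N/2$ successors, so her influence is about $qb/2$. A player who sees no contribution always matters, because her unit restarts cooperation whether or not she is alone. She expects about $b/3$ or more later groups, each with at least one member. The first player must be willing to contribute and the second to defect, which requires $q/2\ge1/3$.

The substance of the theorem is that mixing cannot repair this. With groups of one, Gallice and Monz\'on (2019) remove the temptation to restart by letting players forgive at random. Here a strategy may also punish at random after any number of contributions. We first show that large influence forces play to alternate between long spells of cooperation and long spells of silence. We then show that no choice of spell lengths improves on the ratio $2/3$.

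In part 3, a player who sees no contribution believes that all later groups are singletons. These beliefs are consistent but extreme. With the beliefs used by ABS, the threshold for full contribution comes even earlier.

\begin{theorem}[Equal trembles]\label{thm:equal}
Let $m=1$ and $N/b\to n>1$, and let beliefs be generated by equal trembles. The following hold for every $\eps>0$ and all large $b$.
\begin{enumerate}
\item If $n<3\log(3/2)\approx1.216$, then $2n/q<3$, and $\sigma^*$ is a sequential equilibrium for $2n/q+\eps\le r\le3-\eps$.
\item If $n>3\log(3/2)$, no symmetric sequential equilibrium yields full contribution when $r\le N/C$, where $C$ depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{example}
With many groups of exactly two players, a return just above $2$ sustains full contribution. Now let the sizes be random and hidden with mean $2$, so that $q\approx0.406$. For $m=1$, a symmetric sequential equilibrium with any contribution needs a return of order $N$. For $m=2$, full contribution needs a return of about $24.2$. With mean size $5$ and $m=2$, it needs about $8{,}200$.
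\end{example}

\section{Remarks}

The assumption that sampled group sizes are known cannot be dropped from the results of ABS. Without it, for $m=1$ and $q<2/3$, the return needed in a symmetric sequential equilibrium is of order $N$. The ranking of sample sizes changes too. With equal groups, the condition for cooperation gets harder to meet as $m$ grows. With hidden sizes and $q<2/3$, the best fixed sample size for full contribution in a symmetric sequential equilibrium is $m=2$. One observed group makes punishment incredible, and each group beyond the second multiplies the required return by $1/q$.

Three cases remain open. Our lower bounds for $m=1$ concern symmetric profiles, the class to which all the equilibria of ABS belong, and we do not know whether assigning different strategies to different players moves the threshold. We have not decided the critical case $q=2/3$. Finally, for $m\geq2$ we have not determined whether partial contribution is possible below $2n/q^m$.

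\section*{References}
\begin{enumerate}
\item Al-Najjar, N. I., \& Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92, 318--342.
\item Anwar, C. M. S., Bruno, J., Foucart, R., \& SenGupta, S. (2024). Efficient public good provision between and within groups. arXiv:2303.10514.
\item Anwar, C. M. S., Bruno, J., \& SenGupta, S. (2022). A group public goods game with position uncertainty. arXiv:2210.08328.
\item Anwar, C. M. S., \& Georgalos, K. (2024). Position uncertainty in a sequential public goods game: An experiment. \emph{Experimental Economics}, 27, 820--853.
\item Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36, 272--279.
\item Fudenberg, D., Levine, D., \& Pesendorfer, W. (1998). When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79, 46--71.
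\item Gallice, A., \& Monz\'on, I. (2019). Co-operation in social dilemmas through position uncertainty. \emph{Economic Journal}, 129, 2137--2154.
\item Hillenbrand, A., \& Winter, F. (2017). Volunteering under population uncertainty. Max Planck Institute for Research on Collective Goods, Preprint 2017/12.
\item Joag-Dev, K., \& Proschan, F. (1983). Negative association of random variables, with applications. \emph{Annals of Statistics}, 11, 286--295.
\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50, 863--894.
\item Myerson, R. B. (1998). Population uncertainty and Poisson games. \emph{International Journal of Game Theory}, 27, 375--392.
\item Nishihara, K. (1997). A resolution of $N$-person prisoners' dilemma. \emph{Economic Theory}, 10, 531--540.
\end{enumerate}

\section{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $b$ and may change from line to line. A quantity is \emph{negligible} if it is $O(b^{-p})$ for every $p$. Random variables are \emph{negatively associated} if nondecreasing functions of disjoint subsets of them have nonpositive covariance.

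\begin{lemma}[Group sizes]\label{lem:sizes}
Let $T\ge2$. The following hold under $P_{M,T}$.
\begin{enumerate}
\item The sizes are exchangeable and negatively associated, and the law of $Z_1$ is unimodal. The mean of any nondecreasing function of the sizes is nondecreasing in $M$.
\item Let $a=M/T$ range over a compact subset of $(1,\infty)$. Then $P(Z_1=z)\le C\nu_a(z)$ for all $z$, and $P(Z_1=z)=(1+o(1))\nu_a(z)$ uniformly for $z\le T^{1/3}$ as $T\to\infty$. The sum $S$ of any $h$ sizes satisfies
\[
P(|S-ah|>d)\le2\exp(-c\min\{d^2/h,\,d\}).
\]
\item If $M/T$ is bounded above, then $\E Z_1^2\le C$ and $P(Z_1=1)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability of $(z_1,\dots,z_T)$ is proportional to $\prod_t1/z_t!$. So for any $a>1$, the sizes are independent variables with the log-concave law $\nu_a$, conditioned on having sum $M$. Independent log-concave variables conditioned on their sum are stochastically increasing in that sum (Efron, 1965) and negatively associated (Joag-Dev and Proschan, 1983). Also
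\[
P(Z_1=z)=\nu_a(z)\,\nu_a^{*(T-1)}(M-z)\big/\nu_a^{*T}(M),
\]
which is log-concave in $z$. This proves part 1.

Take $a=M/T$. The local central limit theorem, which is uniform for $a$ in a compact set, shows that the ratio of convolutions is bounded, and that it tends to $1$ for $z\le T^{1/3}$. Thus $Z_1$ has bounded exponential moments. Negative association gives $\E e^{sS}\le(\E e^{sZ_1})^h$ for real $s$, and Chernoff's bound completes part 2. For part 3, monotonicity lets us take $M/T$ to be a fixed integer greater than $1$. Part 2 then covers all but finitely many $T$, and for those the claim is clear.
\end{proof}

From now on $m=1$. A symmetric strategy consists of the probability $\sigma_\emptyset$ of contributing in Group 1 and the probabilities $\sigma_k$ of contributing after $k$ contributions. We write $\Phi(k)$ for $\Phi(1,k)$.

Give the $j$th member of Group $t$ an independent uniform variable $U_{t,j}$ on $[0,1]$, and let her contribute when it is at most her prescribed probability. We compare two plays by running them with the same sizes and uniform variables. They \emph{merge} when some group makes the same number of contributions in both, and they agree from then on. Let $D_i$ be the total contribution when Player $i$ is made to contribute, minus the total when she is made to defect. By symmetry, for a sample of positive probability,
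\begin{equation}\label{eq:anon}
\Phi(\zeta)=\frac{\E\sum_{i\text{ sees }\zeta}D_i}{\E\,\#\{i:\ i\text{ sees }\zeta\}} .
\end{equation}

In Lemmas~\ref{lem:reduce}, \ref{lem:common} and \ref{lem:rare} we consider a sequence of games with
\begin{equation}\label{eq:seq}
b\to\infty,\qquad N/b\to n>1,\qquad N/r\to\infty,
\end{equation}
each with a symmetric sequential equilibrium in which somebody contributes with positive probability. In particular $\max\{\sigma_\emptyset,\sigma_0\}>0$. All $o(\cdot)$ terms refer to this sequence and are uniform over positions and histories.

\begin{lemma}[Spells must be long]\label{lem:reduce}
We have $\sigma_0\to0$, and $\sigma_k\to1$ for each fixed $k\ge1$.
\end{lemma}

\begin{proof}
Suppose not, and pass to a subsequence on which $\sigma_k\to p_k$ for all $k$, with $(p_0,p_1,p_2,\dots)\ne(0,1,1,\dots)$. Put $\delta=(n-1)/3$. We claim that if $T$ groups with $M$ members remain and $|M/T-n|\le\delta$, then the expected remaining contributions from any two current samples differ by at most $C$.

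Run the two plays in blocks of two or three groups, as specified below. Stop at the first block boundary where at most $T_0$ groups remain, $T_0$ being a large constant, or where the mean size of the remaining groups differs from $n$ by more than $2\delta$. By the tail bound in Lemma~\ref{lem:sizes}, summed over the number of remaining groups, the expected number of players left at that point is at most $C$. Let $\Delta$ be the difference between the contributions of the two plays in one block. The plays merge at most once, so it suffices to show that, given any past in which they have neither stopped nor merged,
\begin{equation}\label{eq:block}
|\E\Delta|\le C\,P(\text{the plays merge in this block}).
\end{equation}

\emph{Case $p_0=0$.} Use blocks of three, and let $k\ge1$ be least with $p_k<1$. After a singleton, the plays have merged or their counts are $0$ and $1$. If $k=1$, another singleton merges them with probability tending to $1-p_1$. If $k\ge2$, a group of size $k$ takes the counts to $0$ and $k$ with probability tending to $1$, and a further singleton merges them with probability tending to $1-p_k$. These sequences of sizes have probability at least $c$ by Lemma~\ref{lem:sizes}. Since $|\E\Delta|\le C$, we get \eqref{eq:block}.

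\emph{Case $p_0>0$.} Use blocks of two, with sizes $Z$ and $Z'$. Label the plays so that the first group contributes with probabilities $\pi\ge\pi'$ in them, and put $e=1-\pi+\pi'$. Let $G$ be the event that all its members contribute in the first play and none does in the second. Given the sizes, $G$ fails with probability at most $Ze$. On $G$, each member of the second group defects in the first play and contributes in the second, except with probability at most $e_Z=\sigma_Z+1-\sigma_0$. If there are no exceptions, then $\Delta=Z-Z'$, and $Z-Z'$ has mean zero by exchangeability. Hence
\[
|\E\Delta|\le2e\,\E[Z(Z+Z')]+2\E[1_GZ'e_Z]\le C\big(e+\E[1_Ge_Z]\big).
\]
By part 3 of Lemma~\ref{lem:sizes}, each group is a singleton with conditional probability at least $c$. So the plays merge at the first group with probability at least $ce$, and at the second with probability at least $c\,\E[1_G(1-|\sigma_0-\sigma_Z|)]$. Since $1-|\sigma_0-\sigma_Z|\ge\sigma_0e_Z/2$, we get \eqref{eq:block} again. The claim follows.

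Now let $\zeta$ be the sample of Group 1 if $\sigma_\emptyset>0$, and the sample $(1,0)$ otherwise. Some group surely sees $\zeta$, so the denominator in \eqref{eq:anon} is at least $1$. Let $R_t$ be the number of players after Group $t$. By the claim, the numerator is at most $C$ times the denominator, plus
\[
\sum_{t<b}\E\big[Z_tR_t\,1\{|R_t-n(b-t)|>\delta(b-t)\}\big].
\]
This sum is bounded, by Cauchy--Schwarz and the tail bound. Thus $\Phi(\zeta)\le C$. Players contribute at $\zeta$ with positive probability, so this contradicts \eqref{eq:IC} and \eqref{eq:seq}.
\end{proof}

Put $\nu=\nu_{N/b}$, with parameter $\lambda$, and $\ell=\lfloor\log b\rfloor$. For $k\ge1$ let
\[
\eps_k=1-\sigma_k,\qquad\psi_k=\sum_{z\le\ell}\nu(z)\eps_k^z,
\]
and let $\eps_0=\psi_0=0$. Then $c\eps_k\le\psi_k\le\eps_k$. The rates at which cooperation restarts and breaks down will turn out to be
\[
x=n\sigma_0\qquad\text{and}\qquad y=\sum_{1\le k\le\ell}\nu(k)\psi_k .
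\]
Set $\kappa=x+y$, $\rho=1-\kappa$, $\theta=b\kappa$ and $\tau=\min\{b,1/\kappa\}$. By Lemma~\ref{lem:reduce} and dominated convergence, $\kappa\to0$, $\tau\to\infty$ and $\sum_{k\le\ell}k\nu(k)\psi_k\to0$. Finally, define
\[
A(\theta)=\frac{\int_0^1se^{-\theta s}\,ds}{\int_0^1e^{-\theta s}\,ds},\qquad
B(\theta)=\frac{\int_0^1s(1-s)e^{-\theta s}\,ds}{\int_0^1(1-s)e^{-\theta s}\,ds}.
\]

\begin{lemma}[The ratio $2/3$]\label{lem:AB}
The functions $A$ and $B$ are positive, continuous and decreasing on $[0,\infty)$. We have $A(0)=1/2$ and $B(0)=1/3$, and both $\theta A(\theta)$ and $\theta B(\theta)$ tend to $1$ as $\theta\to\infty$. Moreover, $\frac23A\le B\le A$.
\end{lemma}

\begin{proof}
Both functions are means of densities on $[0,1]$, and reweighting a density by a decreasing function lowers its mean. This gives monotonicity and $B\le A$. For $\theta>0$, integration gives
\[
A=\frac1\theta-\frac1{e^\theta-1},\qquad
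B=\frac{\theta(e^\theta+1)-2(e^\theta-1)}{\theta(\theta e^\theta-e^\theta+1)},
\]
from which the limits follow, and
\[
3B-2A=\frac{2e^\theta\,(\theta\sinh\theta-4\cosh\theta+4+\theta^2)}{\theta(e^\theta-1)(\theta e^\theta-e^\theta+1)} .
\]
The denominator is positive, and the bracket in the numerator equals $\sum_{j\ge3}(2j-4)\theta^{2j}/(2j)!\geq 0$.
\end{proof}

In particular, $bA(\theta)$ and $bB(\theta)$ lie between $c\tau$ and $C\tau$. We estimate $\Phi(0)$ in two ways, according to the size of
\[
\omega=1-\sigma_\emptyset+\sum_{k\ge1}P(Z_1=k)\,\eps_k ,
\]
which measures how likely a defection is.

\begin{lemma}[Influence at typical sizes]\label{lem:common}
We have $\Phi(1)\le(q+o(1))\,bA(\theta)$. If $\omega\ge N^{-20}$, then also $\Phi(0)\ge(n-o(1))\,bB(\theta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing atypical sizes.} Put $b'=b-\ell^4$. By Lemma~\ref{lem:sizes}, outside an event of negligible probability, every size is at most $\ell$ and, for every $T\ge\ell^4$, the last $T$ groups hold within $T^{2/3}$ of $TN/b$ players. When $T\geq\ell^4$ groups remain and hold such a number of players, the next size is $z$ with probability $(1+o(1))\nu(z)$, uniformly for $z\le\ell$. This follows from Lemma~\ref{lem:sizes} because $\ell T^{-1/3}\to0$.

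Modify the first $b'$ sizes at the first failure of either property. A size above $\ell$ is redrawn from its conditional law restricted to $\{1,\dots,\ell\}$, and all sizes after a failure are drawn from $\nu$ restricted to that set. In the modified process, given any past, $Z_t\le\ell$ and
\begin{equation}\label{eq:reg}
P(Z_t=z\mid\text{past})=(1+o(1))\nu(z)\qquad(z\le\ell,\ t\le b').
\end{equation}
Steps 2--4 work in this process and count only Groups $1,\dots,b'$. Step 5 bounds the resulting error.

\emph{Step 2: a two-state recursion.} If the members of Group $u$ contribute with probability $p$, summing binomial probabilities against \eqref{eq:reg} gives, for $1\le k\le\ell$,
\begin{equation}\label{eq:thin}
(1-o(1))\,\nu(k)p^k\le P(X_u=k\mid\text{past})\le(1+o(1))\,\nu(k)p^ke^{\lambda(1-p)} .
\end{equation}
Condition on the first $s\geq0$ groups, and let Group $s+1$ contribute with an arbitrary probability. Write $w_u=P(X_u>0)$ and $\Gamma_u=x(1-w_u)+yw_u$. We show that
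\begin{equation}\label{eq:rec}
w_{u+1}=\rho w_u+x+o(\Gamma_u)\qquad(u\ge s+2).
\end{equation}

Let $u\ge s+1$. From \eqref{eq:thin} and $P(X_u>0\mid\text{past})\ge p$ we get
\begin{equation}\label{eq:eps}
\E\psi_{X_u}\le\E\eps_{X_u}\le Cyw_u ,
\end{equation}
and from \eqref{eq:reg} we get
\begin{equation}\label{eq:flux}
w_{u+1}-w_u=(1+o(1))\,x(1-w_u)-(1+o(1))\,\E\psi_{X_u}.
\end{equation}
Now let $u\ge s+2$. Given a past with $X_{u-1}=j>0$, \eqref{eq:thin} shows that the mean of $\psi_{X_u}$ is
\[
y+o(y)+O\Big(\eps_j\sum_{k\leq\ell}k\nu(k)\psi_k\Big)=y+o(y)+o(\eps_j).
\]
Given a past with $X_{u-1}=0$, it is $O(xy)$. With \eqref{eq:eps} at $u-1$, this gives $\E\psi_{X_u}=yw_{u-1}+o(\Gamma_{u-1})$. By \eqref{eq:eps} and \eqref{eq:flux}, $|w_u-w_{u-1}|\le C\Gamma_{u-1}$. Since $\kappa\to0$, it follows that $\Gamma_u=(1+o(1))\Gamma_{u-1}$ and $\E\psi_{X_u}=yw_u+o(\Gamma_u)$. Substituting in \eqref{eq:flux} proves \eqref{eq:rec}.

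\emph{Step 3: influence at a given position.} Condition on the first $t$ groups, and let $V_t(k)$ be the expected number of later contributions when $X_t$ is set to $k$. Consider two plays $X,X'$ started from different values of $X_t$. Two singletons merge them, and hence any two consecutive groups do so, with probability at least $c(\eps_1+\sigma_0)$. Considering instead the sizes $1,k,1$, and using $1-|\sigma_k-\sigma_0|\ge\eps_k/2$, three groups merge them with probability at least
\[
c\sum_{k\le\ell}\nu(k)(1-\eps_1-\sigma_0)^k\eps_k\ge cy-C(\eps_1+\sigma_0).
\]
Together these bounds give probability at least $c\kappa$ in every three groups. Therefore
\begin{equation}\label{eq:merge}
P(X_u\ne X_u')\le Ce^{-c\kappa(u-t)},\qquad |V_t(k)-V_t(k')|\le C\tau\quad\text{for all }k,k'.
\end{equation}

Start the plays from a fixed $k\ge1$ and from $0$, and put $d_u=P(X_u>0)-P(X'_u>0)$. Then $d_{t+2}=1-o(1)$. For $u\ge t+2$, apply \eqref{eq:rec} to both plays conditionally on the first $u-2$ groups. The errors cancel if the plays have merged by then, and $\Gamma_u\le\kappa$, so
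\[
d_{u+1}=\rho d_u+o(\kappa)P(X_{u-2}\ne X'_{u-2}).
\]
Similarly, \eqref{eq:reg} and \eqref{eq:eps} give
\[
\E(X_{u+1}-X'_{u+1})=nd_u+o(1)P(X_{u-1}\ne X'_{u-1}).
\]
Summing, and using \eqref{eq:merge} and $\kappa\tau\le1$, we obtain for each fixed $k\ge1$
\[
V_t(k)-V_t(0)=nf_t+o(\tau),\qquad\text{where } f_t=\sum_{0\le j<b'-t}\rho^j .
\]

If the other members of Player $i$'s group make $Y$ contributions, the conditional mean of $D_i$ is $1+V_t(Y+1)-V_t(Y)$. This is $nf_t+o(\tau)$ for $Y=0$, it is $o(\tau)$ for fixed $Y\ge1$, and it is always $O(\tau)$. Since $\sigma_1\to1$ and $\sigma_0\to0$, dominated convergence over the group size gives
\begin{equation}\label{eq:group}
\E\Big[\sum_{i\in\text{Group }t}D_i\ \Big|\ \text{past}\Big]=
\begin{cases}qnf_t+o(\tau),&X_{t-1}=1,\\ n^2f_t+o(\tau),&X_{t-1}=0.\end{cases}
\end{equation}
In both cases the expected size of Group $t$ is $n+o(1)$.

\emph{Step 4: beliefs about position.} Take $s=0$ in Step 2. Let $(v_t,\alpha)$ stand for $(w_t,x)$ when we study the sample $1$, and for $(1-w_t,y)$ when we study the sample $0$. In both cases \eqref{eq:rec} gives
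\begin{equation}\label{eq:v}
v_{t+1}=\rho v_t+\alpha+o(\alpha+\kappa v_t)\qquad(t\ge2).
\end{equation}
Put
\[
\hat v_t=v_2\rho^{t-2}+\alpha\sum_{0\le j<t-2}\rho^j,\qquad W=\sum_{t=2}^{b'}\hat v_t .
\]
Then $W$ is within constant factors of $\tau(v_2+b\alpha)$. Solving \eqref{eq:v} gives $\sum_t|v_t-\hat v_t|\le o(\tau)(b\alpha+\kappa\sum_tv_t)$, and hence $\sum_t|v_t-\hat v_t|=o(W)$. By \eqref{eq:eps} and \eqref{eq:flux}, $v_1\le Cv_2=o(W)$. For the sample $1$, \eqref{eq:thin} and \eqref{eq:eps} also give $P(X_t=1)=(q+o(1))w_{t-1}+O(x)$, and $bx=o(W)$.

So for either sample, the denominator in \eqref{eq:anon} has order $W$. Up to $o(1)$ in total variation and a bounded shift of the index, the player's position follows a mixture of two laws. One has weights proportional to $\rho^t$, and the other has weights proportional to $\sum_{j<t}\rho^j$. Collecting powers of $\rho$, the means of $f_t$ under these laws are, up to $o(\tau)$,
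\[
\frac{\sum_{u<b'}u\rho^u}{\sum_{u<b'}\rho^u}=(1+o(1))\,bA(\theta),\qquad
\frac{\sum_{u<b'}u(b'-u)\rho^u}{\sum_{u<b'}(b'-u)\rho^u}=(1+o(1))\,bB(\theta).
\]
Here sums may be replaced by integrals because $\kappa\to0$ and $b'/b\to1$. Since $B\le A$, \eqref{eq:anon} and \eqref{eq:group} give both bounds of the lemma in the modified process.

\emph{Step 5: the omitted terms.} Consider first the exceptional event of Step 1. For the sample $0$, we have $\omega\le1-\sigma_\emptyset+Cy$ up to a negligible term, and $v_2\ge c(1-\sigma_\emptyset)$. So $\omega\ge N^{-20}$ implies $W\ge cN^{-20}$, and the exceptional event has a negligible effect on \eqref{eq:anon}. For the sample $1$, put $\mu=\max\{\sigma_\emptyset,\sigma_0\}$, so that $W\ge c\mu$. Nobody sees a contribution unless some $U_{t,j}\le\mu$ with $t\le b$ and $j\le N$. This event is independent of the sizes and has probability at most $bN\mu$. So the exceptional event again has a negligible effect, however small $\mu$ is.

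It remains to restore the last $\ell^4$ groups, which outside the exceptional event hold at most $\ell^5$ players. From \eqref{eq:v} we get $v_{t+1}\le(1-\kappa/2)v_t+2\alpha$, so $v_t\le CW/b$ for $b/2\le t\le b'$. In the original game, a given step leads from zero to a positive count with probability at most $Cx$. It leads from a positive count to zero with probability at most $\sum_kP(Z_1\ge k)\eps_k$, which is at most $Cy$ plus a negligible term. As $\alpha\le CW/b$, we have $v_t\le C\ell^4W/b$ for $t>b'$. The players in the last groups therefore change the numerator and denominator of \eqref{eq:anon} by $O(\ell^{14}W/b)=o(W)$.

Finally, by \eqref{eq:merge}, a player in Group $t\le b'$ changes the contributions of the last groups by at most $C\ell^5e^{-c\kappa(b'-t)}$ in expectation. For $t\le b/2+1$ the exponential is at most $C\tau/b$, and each later position has probability at most $C/b$. The average effect is thus $O(\ell^5\tau/b)=o(\tau)$.
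\end{proof}

When defections are very unlikely, a player who sees no contribution may infer that the sizes are far from typical. The next lemma allows for every such inference.

\begin{lemma}[Influence after a rare breakdown]\label{lem:rare}
If $\omega<N^{-20}$, then $\Phi(0)\ge(1-o(1))\,bB(\theta)$ for every player and all consistent beliefs. If $\omega=0$ and trembles are equal, then $\Phi(0)\ge(n-o(1))\,bB(\theta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a single breakdown.} Consider the following scenario. Group $v$ contributes nothing. Later players contribute with probability $\sigma_0$ after a zero count, and surely after a positive count. Either $v=1$ and the other $T=b-1$ groups have law $P_{M,T}$, or $v$ is uniform on $\{2,\dots,b\}$ and the $T=b-2$ groups other than $v-1$ and $v$ have law $P_{M,T}$. Here $T\le M\le N$. With $a=M/T$, we show that a player after Group $v$ who sees no contribution has influence at least
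\begin{equation}\label{eq:scenario}
(1-o(1))\,a\,bB(\theta),
\end{equation}
uniformly in $M$.

Write $1-\sigma_0=e^{-\beta}$, so that $\beta\to0$. Renumber the $h=b-v$ groups after the breakdown as $1,\dots,h$, and put $S_t=Z_1+\dots+Z_t$. For given $h$, the denominator and numerator in \eqref{eq:anon} satisfy
\[
\mathrm{Den}(h)=\sum_{t\le h}\E\big[Z_te^{-\beta S_{t-1}}\big],\qquad
\mathrm{Num}(h)\ge\sum_{t<u\le h}\E\big[Z_tZ_ue^{-\beta S_{u-1}}\big].
\]
Indeed, a member of Group $t$ sees zero and changes the action of a given member of Group $u$ exactly when the latter, and the other $S_{u-1}-1$ members of Groups $1,\dots,u-1$, would all defect after a zero count.

By Lemma~\ref{lem:sizes}, $\E Z_t^2\le C$. Since the sum of the sizes is fixed, $\E Z_tZ_u=a^2-\mathrm{Var}(Z_1)/(T-1)=a^2-o(1)$. Under the law weighted by $Z_tZ_u$, negative association shows that each other size has mean at most $a$, and that $Z_t$ and $Z_u$ have bounded means. Jensen's inequality therefore gives
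\[
\mathrm{Num}(h)\ge(1-o(1))\,a^2\sum_{u\le h}(u-1)e^{-\beta au}.
\]
Next, $Z_te^{-\beta S_{t-1}}\le Z_te^{-\beta S_t}+\beta Z_t^2e^{-\beta(t-1)}$, and $\sum_{t\le h}Z_te^{-\beta S_t}\le\int_0^{S_h}e^{-\beta s}ds$. The integral is concave in $S_h$, so
\[
\mathrm{Den}(h)\le\int_0^{ah}e^{-\beta s}ds+C\beta\sum_{t\le h}e^{-\beta(t-1)}\le(1+o(1))\,a\int_0^he^{-\beta as}ds .
\]
For $v=1$ we have $h=T$, and the ratio is at least $(1-o(1))aTA(\beta M)$. For uniform $v$ we sum both bounds over $0\le h\le T$, and the ratio is at least $(1-o(1))aTB(\beta M)$. Since $\beta M\le\beta N\le(1+o(1))\theta$, Lemma~\ref{lem:AB} gives \eqref{eq:scenario}. As $a\ge1$, the first claim follows once we show that $\Phi(0)$ is, up to $o(1)$, a weighted average of the influences in such scenarios.

\emph{Step 2: the case $\omega=0$.} Now all players contribute except after a zero count. Fix the game, Player $i$, and trembles that generate her beliefs. Let $\eta\to0$ be the largest tremble of any other player at any sample other than $(1,0)$. That player can be alone, see that sample and directly precede Player $i$. So Player $i$ sees zero with probability of order $\eta$, while histories with two such trembles have probability $O(\eta^2)$.

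In the limit, therefore, she believes that exactly one such tremble occurred, by a player who was alone in some Group $v$. Fix the trembler and the size $k$ of the preceding group. By exchangeability the prior probability of this event is the same for every $v\ge2$, and the other groups have law $P_{N-k-1,b-2}$. For $v=1$ they have law $P_{N-1,b-1}$. Her belief is thus a mixture of the scenarios of Step 1.

With equal trembles, the scenario with a given $k$ has weight proportional to $P(Z_1=k,Z_2=1)\sum_h\mathrm{Den}(h)$. The sum over $h$ lies between $1$ and $N^2$, so the total weight of $k>\ell$ is negligible. All other scenarios have $a=n+o(1)$, and \eqref{eq:scenario} gives the second claim.

\emph{Step 3: the case $0<\omega<N^{-20}$.} Put $\bar\eps(z)=\max_{1\le k\le z}\eps_k$. Say that Group $t\ge2$ is \emph{flagged} if some member has $U_{t,j}>1-\bar\eps(Z_{t-1})$, and that Group 1 is flagged if some member has $U_{1,j}>\sigma_\emptyset$. In any play, actual or counterfactual, an unflagged group contributes fully unless it sees $(1,0)$.

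Unimodality and $P(Z_1=1)\ge c$ give $P(Z_1\ge k)\le CN\,P(Z_1=k)$, so $\E\bar\eps(Z_1)\le CN\omega$. Given the sizes, the flags are independent, with probabilities at most $N\bar\eps(Z_{t-1})$, or $N\omega$ for $t=1$. Since $\bar\eps$ is nondecreasing, negative association shows that two or more groups are flagged with probability at most $CN^6\omega^2$.

Let $H_v$ be the event that every member of Group $v$ has $U_{v,j}>\sigma_{Z_{v-1}}$, reading $\sigma_\emptyset$ when $v=1$. On $H_v$, Group $v$ is flagged. Suppose that at most one group is flagged. Then a zero count occurs exactly when some $H_v$ holds, the first zero is at that $v$, and later players respond as in Step 1. The numerator and denominator of $\Phi(0)$ in \eqref{eq:anon} are therefore within $CN^9\omega^2$ of
\[
\sum_v\E\big[1_{H_v}\mathrm{Num}(b-v)\big]\qquad\text{and}\qquad\sum_v\E\big[1_{H_v}\mathrm{Den}(b-v)\big].
\]
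Here $\mathrm{Num}$ and $\mathrm{Den}$ are evaluated at $M=N-Z_{v-1}-Z_v$, with $Z_0=0$. The joint law of $1_{H_v}$ and $M$ is the same for all $v\ge2$, so the ratio of these sums is a weighted average of the influences in Step 1. The second sum is at least $P(H_1)+P(H_2)\ge c\omega$, as one sees by letting the defecting group be a singleton. The ratio is at most $N$, so it differs from $\Phi(0)$ by $O(N^{10}\omega)=o(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Take any sequence of games satisfying \eqref{eq:seq}, with symmetric sequential equilibria in which somebody contributes with positive probability. By Lemma~\ref{lem:reduce}, eventually $\sigma_0<1$ and $\sigma_1>0$, so \eqref{eq:IC} gives $\Phi(0)\le N/r\le\Phi(1)$. By Lemmas~\ref{lem:common} and \ref{lem:rare},
\begin{equation}\label{eq:final}
(1-o(1))\,B(\theta)\ \le\ \frac nr\ \le\ (q+o(1))\,A(\theta).
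\end{equation}
Lemma~\ref{lem:AB} now has three consequences. Since $B\ge\frac23A$, we have $q\ge2/3$. Since $A\le1/2$, we have $\liminf r\ge2n/q$. Since $B/A\to1$ at infinity and $q<1$, the sequence $\theta$ is bounded, and so $r$ is bounded by the first inequality in \eqref{eq:final}.

If part 1 failed for every $C$, then for each $j$ there would be a game with $b\ge j$, $|N/b-n|\le1/j$ and $r\le N/j$ that has such an equilibrium. This sequence contradicts the first consequence. The same argument with $j\le r\le N/j$ contradicts the third, and a sequence with $r\le2n/q-\eps$ contradicts the second. This proves parts 1 and 2.

For part 3, inequality \eqref{eq:onpath} with $m=1$ shows that contributing is optimal at all samples that are not short. Let players tremble with probability $\eta$ at the sample $(1,N-b+1)$ and $\eta^2$ elsewhere. A player who sees no contribution then believes that some Group $v-1$ had $N-b+1$ members, that all other groups are singletons, and that the member of Group $v$ trembled. If $t$ is her position, all pairs $2\le v<t\le b$ are equally likely, so $\E(b-t)=(b-3)/3$. Her influence is $b/3$, and defecting is optimal when $r\le3N/b$. \hfill$\square$

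\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:equal}.}
We have $n/q=e^\lambda$, where $\lambda$ is the parameter of $\nu_n$. This is increasing in $n$, and equals $3/2$ exactly when $n=3\log(3/2)$.

For part 1, consider $\sigma^*$ with equal trembles. A player in Group $t$ who sees no contribution believes that a singleton Group $v$ trembled, with all pairs $1\le v<t\le b$ equally likely. Each player outside these two groups comes after her with probability $1/3$. So her influence is at most $1+(N-2)/3$, and defecting is optimal for $r\le3N/(N+1)$. Together with \eqref{eq:onpath}, this proves part 1.

For part 2, full contribution means that $\omega=0$. If no constant $C$ worked, we would obtain a sequence of such equilibria satisfying \eqref{eq:seq}. Lemma~\ref{lem:common} and the second claim of Lemma~\ref{lem:rare} would then give $(n-o(1))B(\theta)\le(q+o(1))A(\theta)$. By Lemma~\ref{lem:AB} this forces $n/q\le3/2$, a contradiction. \hfill$\square$

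\end{document}
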